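# A Safeguarded Filter-SQP Algorithm for Constrained Minimax Problems: A Short Convergence Proof, and Counterexamples for the Original Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wang claimed that every accumulation point of their active set filter-SQP algorithm is a KKT point. We show that this is false as stated: with their own BFGS update, the algorithm can cycle through six non-KKT points of a polynomial problem. We then safeguard the line search and stop deleting filter entries, keeping the pivoting operation, both quadratic programs and the filter test. For this modified algorithm we give a short proof of the full conclusion under the original hypotheses: continuously differentiable data, linear independence of the active vectors at every point, and bounded, uniformly positive definite matrices. The starting point is arbitrary, and the iterates need not be bounded.

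## 1. Introduction

Minimizing the largest of several costs under inequality constraints leads to the problem

$$
\min_{x\in\mathbb R^n}\ F(x)=\max_{j\in J}f_j(x)\qquad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I, \tag{1}
$$

where $J\neq\emptyset$ and $I$ are disjoint finite index sets. A feasible point $x$ is a *KKT point* of (1) if there are $\lambda_j,\mu_i\ge0$ with

$$
\sum_j\lambda_j=1,\quad \sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)=0,\quad \lambda_j(f_j(x)-F(x))=0,\quad \mu_ig_i(x)=0. \tag{2}
$$

Luo and Wang [1] combined an active set SQP step for (1) with the filter of Fletcher and Leyffer [2]. Their main result, Theorem 9, asserts that under hypotheses H1–H3 (recalled in Section 3) their Algorithm A either stops at a KKT point or generates an infinite sequence whose accumulation points are all KKT points. Inequalities (35)–(36) of their proof rely on a sufficient decrease of $F$ that the algorithm never tests, and the assertion turns out to be false. We therefore cannot prove it for Algorithm A as printed. We prove the same assertion, under the same hypotheses, for a corrected algorithm.

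The closest results we know are those of Gonzaga, Karas and Vanti [3] and of Karas, Oening and Ribeiro [4]. They obtain stationarity of all accumulation points for filter methods with a restoration phase. They also allow equality constraints, but they assume Lipschitz derivatives and iterates in a compact set. Line search filters are analyzed in [5], and in [6] without a separate restoration phase.

Our correction is assembled from known ideas. We tilt the search direction into the constraints, following Herskovits [7] and Panier and Tits [8]. We treat feasible and infeasible limits as in the phase I–phase II methods of Polak, Trahan and Mayne [9]. We return to a stored point when trial steps fail, as in the watchdog technique [10]. The pivoting operation is the one used in [1], where it is credited to Jian et al. and Hu et al.

Together these ideas make the proof local. Near a non-KKT accumulation point, the algorithm stores one point that is strictly better than the limit, and this single point yields a contradiction. No summation over iterations, second-order expansion, switching condition or penalty parameter is needed. The only optimization result we use without proof is that the KKT conditions characterize the solutions of a convex quadratic program.

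Section 2 states both algorithms, and Section 3 proves convergence of the corrected one. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Safeguarded Filter-SQP Algorithm

The constraint violation used in [1] is

$$h(x)=\max\{0;\ g_i(x),\ i\in I\}.$$

**Definition 1.** Fix $\gamma\in(0,1)$. A *filter* is a list of pairs $(h(x^l),F(x^l))$. A point $t$ is *acceptable* if, for every pair in the list,

$$
h(t)\le(1-\gamma)h(x^l)\quad\text{or}\quad F(t)\le F(x^l)-\gamma h(x^l). \tag{3}
$$

This is test (11) of [1]. The initial entry $(u,+\infty)$ used there rejects nothing, so we start with an empty list.

The *gap* of an index at $x$ is $F(x)-f_j(x)$ for $j\in J$, and $h(x)-g_i(x)$ for $i\in I$. Let $L(x,\varepsilon)$ be the set of indices with gap at most $\varepsilon$, and let $L(x)=L(x,0)$. For $L\subseteq J\cup I$, define a matrix $M_L(x)$ and a vector $c_L(x)$ as follows:

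- an index $j\in L\cap J$ contributes the column $(-1,\nabla f_j(x))$ and the entry $f_j(x)-F(x)$;
- an index $i\in L\cap I$ contributes the column $(0,\nabla g_i(x))$ and the entry $g_i(x)$.

Pairs such as $(z,d)$ denote columns in $\mathbb R^{1+n}$. Put $\Delta_L(x)=\det\big(M_L(x)^TM_L(x)\big)$. The main subproblem of [1] is

$$
\min_{z,d}\ z+\tfrac12d^THd\qquad\text{s.t.}\quad c_L(x)+M_L(x)^T(z,d)\le0. \tag{4}
$$

**Definition 2.** A triple $(x,H,L)$ is *regular* if $H$ is symmetric positive definite, $L\supseteq L(x)$ and $\Delta_L(x)>0$.

For a regular triple, write $M=M_L(x)$, let $(z,d)$ solve (4), and set

$$
(\zeta,p)=-M(M^TM)^{-1}\mathbf 1,\quad \theta=\frac{d^THd}{2(1+|\zeta|)},\quad q=d+\theta p,\quad v=z+\tfrac12d^THd, \tag{5}
$$

where $\mathbf 1$ is the vector of ones. A step $\alpha$ along the tilted direction $q$ is tested by

$$
F(x+\alpha q)<F(x)+\alpha v,\qquad g_i(x+\alpha q)<h(x)-\tfrac12\alpha\theta\quad(i\in I). \tag{6}
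$$

**Algorithm B**

*Step 0.* Choose $x^0\in\mathbb R^n$, a symmetric positive definite $H_0$, $\varepsilon_0>0$, $\gamma\in(0,1)$ and $\tau\in(2,3)$. Set $w^0=x^0$ and $k=0$.

*Step 1.* Take the first $\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\dots$ for which $\Delta_{L(x^k,\varepsilon)}(x^k)\ge\varepsilon$. Set $L_k=L(x^k,\varepsilon)$.

*Step 2.* Solve (4) for $(x^k,H_k,L_k)$ to obtain $(z_k,d^k)$. Stop if $d^k=0$.

*Step 3.* Obtain a correction $\tilde d^k$ from

$$
\min_{z,d}\ z+\tfrac12(d^k+d)^TH_k(d^k+d)\quad\text{s.t.}\quad c_{L_k}(x^k+d^k)+M_{L_k}(x^k+d^k)^T(z,d)\le-\|d^k\|^\tau e, \tag{7}
$$

where $e$ has entries $0$ on $L_k\cap J$ and $1$ on $L_k\cap I$. Set $\tilde d^k=0$ if (7) is infeasible or if $\|\tilde d^k\|>\|d^k\|$.

*Step 4.* Compute $\theta_k,q^k,v_k$ from (5). Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies (6), and put $y^k=x^k+\alpha_kq^k$. Let $w^{k+1}$ be whichever of $w^k,y^k$ has the lexicographically smaller pair $(h,F)$, taking either in a tie.

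*Step 5.* Try $t=x^k+\alpha(d^k+\tilde d^k)$ for $\alpha=1,\frac12,\dots,\alpha_k$. A trial succeeds if $t$ is acceptable for the filter and

$$
F(t)\le F(w^{k+1})\quad\text{in case }h(w^{k+1})=0. \tag{8}
$$

At the first success, set $x^{k+1}=t$, add its pair to the filter, and go to Step 7.

*Step 6.* If no trial succeeds, set $x^{k+1}=w^{k+1}$.

*Step 7.* Choose a symmetric positive definite $H_{k+1}$, for instance by a quasi-Newton formula. Increase $k$ by one and return to Step 1.

**Remark 3.** Algorithm A of [1] has the same Steps 1–3, except that it does not specify what to do when (7) is infeasible. It has no points $y^k,w^k$ and no test (8): it halves $\alpha$ until $x^k+\alpha(d^k+\tilde d^k)$ is acceptable, moves there, and adds the new pair to the filter.

**Remark 4.** Algorithm A also deletes dominated entries. This can readmit rejected points. The entry $(0,0)$ dominates $(1,0)$, yet the pair $(1,0)$ passes (3) against the first entry and fails against the second. Algorithm B therefore keeps its entries. Deleting an entry is harmless when a remaining one has values of both $h$ and $F-\gamma h$ that are no larger, since the acceptable set is then unchanged.

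## 3. Global Convergence of the Algorithm

We assume exactly the hypotheses of [1].

**(H1)** All $f_j$ and $g_i$ are continuously differentiable.

**(H2)** For every $x\in\mathbb R^n$, the columns of $M_{L(x)}(x)$ are linearly independent.

**(H3)** There are $a,b>0$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $k$ and $d$.

**Lemma 5.** *Assume H1 and H2, and fix $\bar x\in\mathbb R^n$. There is $\bar\varepsilon>0$ such that, at every $x$ in a neighborhood of $\bar x$, Step 1 terminates with a set $L\supseteq L(\bar x)$ satisfying $\Delta_L(x)\ge\bar\varepsilon$.*

*Proof.* By H2, we can choose $\bar\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\dots$ smaller than $\Delta_{L(\bar x)}(\bar x)$ and than every positive gap at $\bar x$. For $x$ near $\bar x$, continuity gives $L(x,\bar\varepsilon)=L(\bar x)$ and $\Delta_{L(\bar x)}(x)>\bar\varepsilon$. Hence Step 1 stops at some $\varepsilon\ge\bar\varepsilon$, which gives both claims. ∎

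**Lemma 6.** *Assume H1, and let $(x,H,L)$ be regular. Then (4) has a unique solution $(z,d)$, and:*

1. *if $d=0$, then $x$ is a KKT point of (1);*
2. *if $d\ne0$, then $\theta>0$ and (6) holds for all small $\alpha>0$; if also $h(x)=0$, then $v<0$.*

*Proof.* Write $M=M_L(x)$ and $c=c_L(x)$. Problem (4) is feasible because $M^T$ is onto. Eliminating $z$ leaves a continuous, strongly convex function of $d$ on a nonempty polyhedron, so there is a unique solution. It is characterized by feasibility together with the existence of $\nu$ such that

$$
\nu\ge0,\qquad (1,Hd)+M\nu=0,\qquad \nu^T\big(c+M^T(z,d)\big)=0. \tag{9}
$$

Taking the inner product of the middle equation with $(z,d)$ gives

$$
z+d^THd=\nu^Tc. \tag{10}
$$

The constraints of (4) with zero gap read

$$
\nabla f_j(x)^Td\le z\quad(j\in L(x)\cap J),\qquad \nabla g_i(x)^Td\le-h(x)\quad(i\in L(x)\cap I). \tag{11}
$$

The first family is never empty, and the second is nonempty if $h(x)>0$.

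If $d=0$, then (11) gives $z\ge0$ and $h(x)=0$. Thus $c\le0$, and (10) forces $\nu^Tc=0$. Now (9) gives (2), with zero multipliers outside $L$.

If $d\neq0$, then $\theta>0$. Since $M^T(\zeta,p)=-\mathbf 1$, the indices in (11) satisfy

$$
\nabla f_j(x)^Tq\le z+\theta(\zeta-1)<v,\qquad \nabla g_i(x)^Tq\le-\theta<-\tfrac12\theta .
$$

So these functions obey the bounds in (6) for small $\alpha>0$. The others have positive gaps and obey them by continuity. Finally, if $h(x)=0$, then $c\le 0$, and (10) gives $v\le-\frac12d^THd<0$. ∎

**Theorem 7.** *Assume H1–H3. From any starting point, Algorithm B is well defined. It either stops at a KKT point of (1) or generates an infinite sequence, every accumulation point of which is a KKT point of (1).*

*Proof.* By Lemma 5 with $\bar x=x^k$, Step 1 terminates with a regular triple. By Lemma 6, the algorithm can stop only at a KKT point, and otherwise Step 4 terminates. When (7) is feasible, it has a unique solution for the same reason as (4). Thus every iteration is well defined.

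Suppose that $x^k\to x^*$ along an infinite set $K$, and that $x^*$ is not a KKT point. By Lemma 5 and H3, we may shrink $K$ so that $L_k=L$ is constant, $H_k\to H_*$, and $(x^*,H_*,L)$ is regular.

Since $M_L(x^*)$ has full column rank, (9) gives $\|\nu^k\|=O(1+\|d^k\|)$ on $K$. By (11), $-z_k\le C\|d^k\|$ on $K$ for some constant $C$. Hence (10) yields

$$
a\|d^k\|^2\le(\nu^k)^Tc_L(x^k)-z_k\le C'(1+\|d^k\|).
$$

So $d^k$ and $\nu^k$ are bounded on $K$, and by (10) so is $z_k$. Shrink $K$ so that all three converge. Feasibility in (4) and conditions (9) pass to the limit, so the limit $(z_*,d^*)$ solves (4) for $(x^*,H_*,L)$. The quantities (5) converge to their values $\theta_*,q^*,v_*$ for this triple.

By Lemma 6, $d^*\ne0$, $\theta_*>0$, and (6) holds at the limit for some $\bar\alpha\in\{1,\frac12,\dots\}$. The inequalities in (6) are strict, so the same $\bar\alpha$ passes the test for all large $k\in K$. For these $k$,

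$$
\alpha_k\ge\bar\alpha,\qquad h(y^k)\le\max\{0,\ h(x^k)-\tfrac12\bar\alpha\theta_k\}. \tag{12}
$$

*Case 1: $h(x^*)=0$.* Then $v_*<0$. By (6) and (12), some $k\in K$ satisfies

$$
h(y^k)=0,\qquad F(y^k)<F(x^k)+\bar\alpha v_k<F(x^*).
$$

For every $l>k$, the stored point $w^l$ is therefore feasible, and Steps 4–6 give

$$
F(x^l)\le F(w^l)\le F(y^k)<F(x^*).
$$

This contradicts $x^l\to x^*$ along $K$.

*Case 2: $h(x^*)>0$.* By (12), some $k\in K$ satisfies $h(y^k)<h(x^*)$. Since $h(w^l)\le h(y^k)$ for all $l>k$, we have $x^l\ne w^l$ for all large $l\in K$. These iterates were thus accepted in Step 5 and entered in the filter. Apply (3) to such an $x^l$, with $t$ the next iterate whose index lies in $K$, and let $l\to\infty$. We obtain

$$
h(x^*)\le(1-\gamma)h(x^*)\quad\text{or}\quad F(x^*)\le F(x^*)-\gamma h(x^*). \tag{13}
$$

Both alternatives contradict $h(x^*)>0$. ∎

**Remark 8.** Two parts of this proof apply to Algorithm A under H1–H3. If it stops, it stops at a KKT point. If it generates an infinite sequence and deletes no entries, then (13) shows that all accumulation points are feasible. Stationarity can fail with or without deletion, as we now show.

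## 4. Counterexamples for the Original Algorithm

All computations below are exact. Each example has one continuously differentiable objective $f$ and the single constraint $g(x)=\|x\|^2-9\le0$. H1 holds, and H2 holds because $\nabla g\ne0$ wherever $g\ge0$. We use the parameters of the experiments in [1]: $\varepsilon_0=0.5$, $\gamma=0.1$, $\tau=2.25$, and $H_0$ the identity.

All iterates will satisfy $\|x^k\|\le2$, so the constraint has gap at least $5$. Step 1 then selects only the objective, whose determinant is $1+\|\nabla f(x^k)\|^2\ge\varepsilon_0$. Before the length test in Step 3, the two subproblems give

$$
d^k=-H_k^{-1}\nabla f(x^k),\qquad d^k+\tilde d^k=-H_k^{-1}\nabla f(x^k+d^k). \tag{14}
$$

Every feasible point satisfies the first inequality in (3), so Algorithm A accepts every feasible unit step.

**Example 9 (a cycle with the BFGS update).** Six-point BFGS cycles go back to Dai [11]. The one below is built to pass through the correction step as well. For $x=(\xi,\eta)\in\mathbb R^2$, let

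$$
f(x)=\tfrac12(\xi^2+\xi\eta+\eta^2)-\tfrac14\,\xi\eta(\xi+\eta)(\xi-\eta)(2\xi+\eta)(\xi+2\eta).
$$

Define $x^k$ for all integers $k$ by Table 1 and $x^{k+3}=-x^k$. Put

$$
r^k=\nabla f(x^k),\qquad s^k=x^{k+1}-x^k,\qquad H_k=r^k(r^k)^T+r^{k+1}(r^{k+1})^T.
$$

Since $f$ is even, $r^{k+3}=-r^k$ and $H_{k+3}=H_k$. The three matrices in the table are positive definite, so H3 holds.

*Table 1: Half of the cycle.*

| $k$ | $x^k$ | $r^k$ | $s^k$ | $H_k$ | $s^{k-1}+s^k$ |
|---|---|---|---|---|---|
| 0 | $(1,-1)$ | $(0,-1)$ | $(0,1)$ | $\begin{pmatrix}1&0\\0&1\end{pmatrix}$ | $(1,1)$ |
| 1 | $(1,0)$ | $(1,0)$ | $(-1,1)$ | $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ | $(-1,2)$ |
| 2 | $(0,1)$ | $(1,1)$ | $(-1,0)$ | $\begin{pmatrix}1&1\\1&2\end{pmatrix}$ | $(-2,1)$ |

The table gives, for all $k$,

$$
H_ks^k=-r^k,\qquad H_ks^{k-1}=r^{k+1},\qquad r^{k+1}-r^k=r^{k+2},\qquad (s^k)^TH_ks^k=(s^k)^Tr^{k+2}=1 .
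$$

Suppose Algorithm A is at $(x^k,H_k)$. By (14), $d^k=s^k$ and $\tilde d^k=-(s^{k-1}+s^k)$. The last column shows that $\|\tilde d^k\|>\|d^k\|$, so the correction is discarded and the next iterate is $x^{k+1}$.

The damping in update (37)–(38) of [1] is inactive, because $(s^k)^T(r^{k+1}-r^k)\ge0.2\,(s^k)^TH_ks^k$. The update is therefore the ordinary BFGS formula, with both denominators equal to $1$. It returns

$$
H_k-r^k(r^k)^T+r^{k+2}(r^{k+2})^T=H_{k+1}.
$$

By induction, Algorithm A cycles forever through six strictly feasible points with nonzero gradient. None of them is a KKT point, so **Theorem 9 of [1] is false**.

**Example 10 (strict decrease does not suffice).** The objective is constant on the cycle above, but forbidding ties in the filter would not rescue the theorem under H1–H3. We adapt a textbook example [12, Section 1.2]. Let $n=1$, $H_k\equiv1$, $x^0=2$, and

$$f(x)=x^2-\tfrac14\max\{|x|-1,0\}^2.$$

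For $|x|\ge1$ we have $x-f'(x)=-\frac12(x+\operatorname{sign}x)$. The derivative changes sign at each step, so (14) gives $|\tilde d^k|>|d^k|$ and the correction is discarded. Hence $x^k=(-1)^k(1+2^{-k})$. The values $f(x^k)$ decrease strictly, but $f'(\pm1)=\pm2$ at the accumulation points.

Examples 9 and 10 also remain valid if the gradients in (7) are evaluated at $x^k$, as is usual for second-order corrections. In that case $\tilde d^k=0$ directly.

**Example 11 (a new acceptance test alone does not suffice).** Let $n=1$, $f(x)=x^2/2$, $x^0=1$, and let $H_k\equiv1$ be the exact Hessian. Then $d^0=-1$ and $\tilde d^0=1$. The correction is kept, and the search direction $d^0+\tilde d^0$ is zero. No choice of step length leaves the non-KKT point $x^0$, so any repair must also change the set of trial points.

## 5. Concluding Remarks

The convergence theorem of [1] fails for the algorithm printed there. Its full conclusion holds for Algorithm B under the same hypotheses H1–H3, by two elementary lemmas and one limit argument. The added cost per iteration is one linear solve with the matrix $M^TM$ already formed in Step 1 and one backtracking search; one extra point is stored.

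The proof uses no property of the trial points in Step 5 other than (3) and (8), so any finite list of trial points may be used there. We make no claim about the local convergence rate or the numerical performance of Algorithm B.
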